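# Three maturities can certify a flat term structure: a model-free foundation for the market-implied time to transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mercuri, Perchiazzo, Rroji and Stefani date the transition to a low-carbon economy by the time at which the greenium becomes equal at two maturities, and they read this event as the flattening of the whole curve. This paper studies when finitely many constant-maturity nodes certify flatness in an arbitrage-free term structure with unspecified dynamics. Two nodes never do. Three nodes $a<b<N$ do whenever $a$ or $b-a$ divides all three. If, at every date, the greenium is equal at $a$ and $b$ and is not higher at $N$, then the curve is flat and constant on the time grid generated by the nodes. The result is stable under errors, with constants that depend on the nodes only. Every triple certifies flatness when one-period moves are small. Without divisibility or smallness, arbitrarily large sets of nodes can fail. The results apply equally to yield curves: the 2-, 10- and 30-year yields certify flatness, whereas the 5-, 7- and 10-year yields do not. As consequences, a three-node signal identifies the transition point, and the deadlines compatible with today's curve are characterized exactly.

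## 1 Introduction

European climate policy is written in dates: a 55% cut in net emissions by 2030, and neutrality by 2050. Whether investors believe these dates should be visible in prices. Mercuri et al. (2026) look for this information in the greenium, the yield that investors give up to hold a green bond instead of its conventional twin. They define the *transition point* as the date after which the greenium is equal at two selected maturities, and the *Time to Transition* as the wait until that date. Their Regulatory Deadline-Constrained Model (RDCM) describes the two-node difference as a diffusion that vanishes from a deadline on.

The economic meaning of this construction rests on one step: equality at the selected nodes is taken to mean that the whole curve has become flat. If the step fails, even perfect inference on the signal does not date the flattening. The question also arises for any curve that is monitored through a few constant-maturity benchmarks. Suppose that finitely many benchmarks coincide from some date on. Does absence of arbitrage force the rest of the curve to follow?

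We prove four results.

1. Two nodes never suffice. Every RDCM signal is produced both by a curve that flattens at the deadline and by a curve that is never flat afterwards (Proposition 1).
2. Three nodes $a<b<N$ suffice if $a$ or $b-a$ divides all three (Theorem 1). No Markov property, factor structure, stationarity or boundedness is assumed. At the third node only an inequality is needed. It is a weak form of the inverted greenium curve for which Mercuri et al. argue on economic grounds.
3. Every triple suffices when the one-period moves of the short end are small. The three nodes then control the quadratic variation of the short end (Theorem 2).
4. Without these hypotheses the conclusion can fail, even for arbitrarily many nodes (Theorem 3). For example, $\{2,10,N\}$ with $N>10$ certifies flatness exactly when $N$ is even.

The closest earlier result is classical. A curve that is flat at *all* maturities and dates cannot move at random, because the immunized portfolio of Redington (1952) would be an arbitrage; see Ingersoll et al. (1978). Sun (2018) applies the same trade to three fixed bonds subject to a common shock. This argument needs tomorrow's prices of the bonds bought today. With constant-maturity nodes those bonds have in general aged off the nodes, and the hypothesis says nothing about their prices. Theorem 3 shows that this obstacle is real.

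Other restrictions on arbitrage-free curves concern the limit of infinite maturity (Dybvig et al., 1996; Hubalek et al., 2002; Kardaras and Platen, 2012) or a factor that shifts the whole curve (Dubecq and Gourieroux, 2012). Further results hold within finite-dimensional families; see, among others, Keller-Ressel (2021) and Akin and Davis (2024). We are not aware of an earlier model-free flatness theorem for non-consecutive rolling maturities.

The proof of Theorem 1 moves convexity inequalities along the maturity axis by the conditional Hölder inequality, a tool familiar from the study of long rates (Hubalek et al., 2002). It then regards these inequalities as steps of a martingale on the maturities, as one does with Jensen measures in potential theory. The new element is an induction that uses the third node to shorten the steps.

Section 2 sets up the problem and treats two nodes. Section 3 contains the main theorem, Section 4 the result for small moves, and Section 5 the counterexamples. Section 6 returns to the Time to Transition, and Section 7 concludes. The longer proofs are in the appendices.

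## 2 Greenium term structure and node signals

### 2.1 Arbitrage-free curves and rigid sets of nodes

Dates and times to maturity belong to $\mathbb N=\{0,1,\dots\}$, and intervals of dates or maturities are intervals of integers. Let $P_t(k)$ be the ratio of the green to the conventional zero-coupon price at date $t$, for time to maturity $k$. The greenium and the short greenium are
$$g_t(k)=\frac1k\log P_t(k)\quad(k\ge1),\qquad c_t=g_t(1).$$

**Assumption 1.** On a filtered probability space there is a strictly positive, adapted and integrable process $M$ such that
$$P_t(k)=\frac{\mathbb E_t[M_{t+k}]}{M_t},\qquad t,k\in\mathbb N,$$
where $\mathbb E_t$ is the conditional expectation given $\mathcal F_t$.

We call any such specification a *model*. Relations between random variables hold almost surely. By the tower property,
$$P_t(k+1)=\mathbb E_t\Big[\frac{M_{t+1}}{M_t}P_{t+1}(k)\Big].\tag{1}$$

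**Remark 1.** If $P_t(k)$ is read as a bond price, Assumption 1 is the usual existence of a state-price density, and $-g_t$ is the yield curve. All results below therefore apply to yield curves with no further hypothesis. Continuous-time models are covered by restricting them to a grid.

**Remark 2.** For the greenium, $M$ is the accumulated convenience yield of the green label. Assumption 1 holds if $M$ is conditionally uncorrelated with the discount factor under the pricing measure.

Some condition of this kind is unavoidable for a spread between two curves. Let $\xi_s$ be independent standard normal variables. Take $c_t=\sum_{s=1}^t\xi_s$ as the convenience yield and $\exp\sum_{s=1}^t\varphi(t-s)\xi_s$ as the discount factor. A Gaussian computation gives
$$g_t(k)=c_t+\frac1k\sum_{j<k}j\big(\varphi(j)+j/2\big).$$
If $\varphi(j)=-j/2$ for $j<N$ and $\varphi(j)=0$ otherwise, the greenium is always flat up to $N$ and never beyond.

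A deterministic $M$ whose period divides all the nodes is invisible at the nodes. We therefore **measure time in units of the greatest common divisor of the nodes**. Thus the 2-, 10- and 30-year nodes become $\{1,5,15\}$, on a two-year grid with an arbitrary starting date.

**Definition 1.** A set of nodes $x_1<\dots<x_m$ with greatest common divisor one is *rigid* if, in every model,
$$g_t(x_1)=\dots=g_t(x_m)\ \text{ for all }t\quad\Longrightarrow\quad g_t(k)=c_0\ \text{ for all }t\ge0,\ k\ge1.$$
A general set is rigid if it is rigid after division by its greatest common divisor.

**Definition 2.** For nodes $a<b<N$, put
$$X_t=g_t(a)-g_t(b),\qquad Y_t=g_t(b)-g_t(N),\qquad \Delta_t=|X_t|+\max(-Y_t,0).$$

Here $X$ is the signal of Mercuri et al. (2026) at constant times to maturity. Their empirical study uses two fixed calendar maturities, but a signal that is to be followed at all future dates must roll. The three-node signal $\Delta_t$ vanishes when $X_t=0$ and the greenium at $N$ does not exceed the greenium at $b$.

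### 2.2 Non-identification with two nodes

**Proposition 1.** *Let $a<b$.*

(i) *For every $\eta>0$ there is a model in which, at all dates, $|c_{t+1}-c_t|\le\eta$, $g_t(a)=g_t(b)$, and the curve is not flat.*

(ii) *Let $X$ be an adapted process with all exponential moments that vanishes from a deterministic date $T$ on, for example a sampled RDCM. There are two models with $g_t(a)-g_t(b)=X_t$ for all $t$. The first is flat at every date $t\ge T$, and the second is flat at no date $t\ge T$.*

**Proof.** (i) We use the model of Ho and Lee (1986). Let $c_0=0$, let the increments of $c$ be independent and equal to $\mu\pm\sigma$ with equal probabilities, and put $M_t=\exp(c_0+\dots+c_{t-1})$. Then
$$g_t(k)=c_t+\frac{k-1}{2}\mu+\frac1k\sum_{j=1}^{k-1}\log\cosh(j\sigma).$$
The equation $g_t(a)=g_t(b)$ determines $\mu=O(\sigma^2)$, so the moves are at most $\eta$ for small $\sigma>0$. Flatness at $k=1,2,3$ would require $\cosh2\sigma=\cosh^2\sigma$, which is false.

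(ii) Set $M_t=1$ for $t\ge T$, and define backwards
$$\log M_t=\frac{b\log\mathbb E_t[M_{t+a}]-a\log\mathbb E_t[M_{t+b}]-abX_t}{b-a},\qquad t<T.$$
The class of positive variables with moments of all real orders is closed under products, real powers and conditional expectations. Hence $M$ is integrable, and it is the first model. For the second, multiply $M$ by an independent copy of the process in (i). The two greenium curves add. ∎

## 3 Flatness from three nodes

### 3.1 The rigidity theorem

In our time unit, the condition that $a$ or $b-a$ divides all three nodes reads $a=1$ or $b-a=1$.

**Theorem 1.** *Let $a<b<N$ be positive integers with $a=1$ or $b-a=1$.*

(i) *There are constants $C$ and $H$, depending only on the nodes, such that in every model, for all $t\in\mathbb N$ and $\varepsilon\ge0$,*
$$\Delta_s\le\varepsilon\ \text{ for all }s\in[t,t+H]\quad\Longrightarrow\quad\max_{k\in[a,N]}|g_t(k)-g_t(b)|\le C\varepsilon.$$

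(ii) *If $\Delta_t=0$ for all $t$, then $g_t(k)=c_0$ for all $t\ge0$ and $k\ge1$. In particular, $\{a,b,N\}$ is rigid.*

**Proof.** See Appendix A. ∎

For yield curves, part (ii) says the following. If the $a$- and $b$-period yields always coincide, and the $N$-period yield is never below them, then interest rates are constant.

### 3.2 A calculus of butterflies

The tools of this subsection apply to any nodes $a<b<N$. Put
$$f_t(k)=\log P_t(k)-k\,g_t(b),\qquad k\in[0,N].$$
Then $f_t(0)=f_t(b)=0$, $|f_t(a)|\le a\Delta_t$ and $f_t(N)\le N\Delta_t$. We write $\delta_k$ for the unit mass at $k$.

**Definition 3.** A signed measure $\omega$ on $[0,N]$ is *valid* if there are constants $C$ and $H$ such that, in every model and for all $t$ and $\varepsilon\ge0$,
$$\Delta_s\le\varepsilon\ \text{ for all }s\in[t,t+H]\quad\Longrightarrow\quad\sum_k\omega(k)f_t(k)\ge-C\varepsilon.$$
A *butterfly at $y$* is a probability $w$ on $[0,N]$ with mean $y\in\mathbb N$ such that $w-\delta_y$ is valid. It is *proper* if $w\ne\delta_y$.

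The valid measures form a convex cone that contains
$$\pm\delta_0,\qquad\pm\delta_a,\qquad\pm\delta_b,\qquad-\delta_N.\tag{2}$$

**Lemma 1.** *Butterflies can be produced in four ways.*

(i) *(Translation) If $w$ is a butterfly at $y$ with $w(N)=0$, its translate one step to the right is a butterfly at $y+1$.*

(ii) *(Sweeping) Let a proper butterfly $w_z$ be given at each point $z$ of a set $I$. Run the Markov chain with these transition laws from $y\in I$ until it leaves $I$. Its exit law $e_y$ is a butterfly at $y$.*

(iii) *(Exchange) The part of a butterfly on $\{0,a,b,N\}$ may be replaced by any nonnegative measure on $\{0,a,b\}$ with the same mass and first moment.*

(iv) *(Recentring) Let $\omega\ge0$ be valid and nonzero. If $\omega$ is supported in $[b+1,N]$, there is a proper butterfly at $b$ proportional to $\omega+p\delta_0$ for some $p>0$. If $\omega$ is supported in $[0,a-1]$, there is a proper butterfly at $a$ proportional to $\omega+p\delta_b$ for some $p>0$.*

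**Proof.** (i) The measure $w-\delta_y$ annihilates linear functions. Its validity at date $t+1$ therefore reads
$$P_{t+1}(y)\le e^{C\varepsilon}\prod_kP_{t+1}(k)^{w(k)}.$$
Multiply by $M_{t+1}/M_t$. The conditional Hölder inequality and (1) give
$$P_t(y+1)\le e^{C\varepsilon}\prod_kP_t(k+1)^{w(k)}.$$
This is the claim, with $H$ replaced by $H+1$.

(ii) The chain is a bounded martingale, and its steps from $I$ have variance bounded away from zero. Hence the expected number $G(y,z)$ of visits to $z$ before the exit is finite. The claim follows from
$$e_y-\delta_y=\sum_{z\in I}G(y,z)(w_z-\delta_z).$$

Parts (iii) and (iv) follow from (2). In (iv), $p$ is chosen to give the required mean. ∎

**Remark 3.** The nodes $\{2,5,10\}$ give a short illustration, although Theorem 1 does not cover them. Write $(i,y,j)$ for the probability on $\{i,j\}$ with mean $y$.

The butterfly $(0,2,5)$ has the translates $(5,7,10)$ and $(2,4,7)$, so $-\delta_7$ and then $-\delta_4$ are valid. Hence $(0,4,5)$ and $(2,4,5)$ are butterflies. Their translates $(4,6,7)$, $(1,5,6)$ and $(3,5,6)$ show in turn that $-\delta_6$, $\delta_1$ and $\delta_3$ are valid.

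Thus $(1,2,3)$ is a butterfly, and so are its translates. If $\Delta\equiv0$, then $f_t$ is convex on $[1,10]$ with $f_t(2)=f_t(5)=0\ge f_t(10)$, so it vanishes on $[2,10]$. By Lemma 2 in Appendix A, $\{2,5,10\}$ is rigid.

## 4 Small moves and arbitrary triples

The divisibility condition can be dropped when the short end moves little in one period. Let $\mathbb E^*_t$ be the conditional expectation under the spot measure, whose density process is the positive martingale $(M_t/M_0)\exp(-c_0-\dots-c_{t-1})$. It is only used over finite horizons.

**Theorem 2.** *Let $a<b<N$ be positive integers with greatest common divisor one. There are $\eta>0$ and $C<\infty$, depending only on the nodes, with the following property. In every model with $|c_{s+1}-c_s|\le\eta$ for all $s$, and for all $t\in\mathbb N$ and $1/2\le\lambda\le1$,*
$$\sum_{s\ge t}\lambda^{s-t}\,\mathbb E^*_t\Big[(c_{s+1}-c_s)^2+\max_{k\in[1,N]}|g_s(k)-c_s|\Big]\le C\sum_{s\ge t}\lambda^{s-t}\,\mathbb E^*_t[\Delta_s].$$
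*In particular, if $\Delta_t=0$ for all $t$, then $g_t(k)=c_0$ for all $t\ge0$ and $k\ge1$.*

**Proof.** See Appendix B. ∎

Together with Proposition 1(i), this settles the case of small moves. A set of nodes certifies flatness in all models with sufficiently small moves if and only if it has at least three elements.

**Remark 4.** The link between curvature and volatility goes back at least to Litterman et al. (1991). The proof of Theorem 2 gives it a model-free form. Up to a higher-order error, an explicit combination of expected future node differences equals a positively weighted sum of expected future squared moves; see (9).

## 5 Sets of nodes that do not certify flatness

Let $0=x_0<x_1<\dots<x_m=N$, with $m\ge3$. A *shifted triple* is a set
$$\{u+x_{i-1},\ u+x_i,\ u+x_{i+1}\}\subset[0,N],\qquad u\ge1,\quad i\in[1,m-1].$$
Two points of $[0,N]$ are *linked* if they are equal or are joined by a chain of overlapping shifted triples. This is an equivalence relation, and $0$ is alone in its class.

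**Theorem 3.** *Suppose that $N$ is linked to no other node. If $m\ge4$, suppose also that no two distinct nodes are linked. Then there is a model on a finitely branching tree in which, at every date and in every state, $g_t(x_1)=\dots=g_t(x_m)$ and $g_t$ is not constant on $[1,N]$.*

**Proof.** See Appendix C. ∎

**Corollary 1.**

(i) *Let $a<b<N$, and suppose that $\gcd(a,b)$ equals $a$ or $b-a$. Then $\{a,b,N\}$ is rigid if and only if $\gcd(a,b)$ divides $N$.*

(ii) *The set $\{5,7,10\}$ is not rigid.*

(iii) *For every $m\ge3$, the $m$ nodes $x_i=2^m-2^{m-i}$, $i\in[1,m]$, do not form a rigid set.*

**Proof.** (i) Sufficiency is Theorem 1. For necessity, first divide by $\gcd(a,b,N)$. The shifted triples are the sets $u+\{0,a,b\}$, so linked points are congruent modulo $\gcd(a,b)$. If this number does not divide $N$, Theorem 3 applies.

(ii) The class of $10$ is $\{1,3,6,8,10\}$.

(iii) In a shifted triple we have $1\le u\le N-x_{i+1}<2^{m-i-1}$, while $x_{i-1}$, $x_i$ and $x_{i+1}$ are multiples of $2^{m-i-1}$. All three points therefore have the same 2-adic valuation as $u$. The node $x_j$ has valuation $m-j$, so no two distinct nodes are linked. ∎

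## 6 Identification of the Time to Transition

Define the transition point of the three-node signal and that of the whole curve by
$$T_\Delta=\inf\{t:\Delta_s=0\text{ for all }s\ge t\},\qquad T_{\rm flat}=\inf\{t:g_s\text{ is flat for all }s\ge t\}.$$
We require that the market knows when the signal has died, that is, that $T_\Delta$ is a stopping time. A deterministic deadline, as in the RDCM, is a special case.

**Corollary 2.** *Suppose that the nodes are as in Theorem 1, or that the nodes and the model are as in Theorem 2. If $T_\Delta$ is a stopping time, then $T_\Delta=T_{\rm flat}$. Moreover, $g_t(k)=c_{T_\Delta}$ for all $t\ge T_\Delta$ and $k\ge1$.*

**Proof.** Clearly $T_\Delta\le T_{\rm flat}$. Fix $s$ such that the event $\{T_\Delta\le s\}\in\mathcal F_s$ has positive probability. Conditioning on it does not change $\mathbb E_t$ on that event for $t\ge s$. We obtain a model that starts at date $s$ and has $\Delta\equiv0$, and Theorem 1 or 2 applies. ∎

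Rigidity also makes the deadline restrict prices before it arrives.

**Corollary 3.** *Fix a rigid set of nodes, a date $T\ge1$, and a curve $P:\mathbb N\to(0,\infty)$ with $P(0)=1$. There is a model with $P_0=P$ in which the node values coincide at all dates $t\ge T$ if and only if, for some probability $\nu$ on $\mathbb R$,*
$$\frac{P(T+k)}{P(T)}=\int e^{kx}\,\nu(dx),\qquad k\in\mathbb N.\tag{3}$$

**Proof.** In such a model, rigidity gives $P_T(k)=e^{kc_T}$. Hence $P(T+k)=\mathbb E[(M_T/M_0)e^{kc_T}]$, which has the form (3). Conversely, let $M_t=P(t)$ for $t\le T$. At date $T$ reveal a variable $c$ with law $\nu$, and put $M_{T+k}=P(T)e^{kc}$. ∎

The least $T$ that satisfies (3) is therefore the earliest deadline compatible with today's curve. In particular, $k\mapsto k\,g_0(k)$ must be convex from the deadline on. Three quoted maturities that violate this convexity exclude every deadline up to the shortest of them. The test needs no time series. It is thus available during the early period in which the decay parameters of the RDCM are not identified (Mercuri et al., 2026, Section 3.1.2).

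## 7 Conclusion

The difference between two nodes does not date the flattening of an arbitrage-free curve. One inequality at a third node repairs the definition. The repair works in every model if the shortest node, or the first gap, divides all three nodes, and it works for every triple if moves are small. Otherwise the arithmetic of the maturities matters, and a large number of nodes gives no guarantee.

Two questions remain open. Corollary 1 and Remark 3 do not amount to a list of all rigid triples. Also, we have not estimated the best constants in Theorems 1 and 2, which would be needed to use the inequalities on noisy quotes.

## Appendix A. Proofs for Section 3

We first treat three consecutive nodes, where a variant of the classical convexity argument applies.

**Lemma 2.** *For every $a\ge1$, the set $\{a,a+1,a+2\}$ is rigid.*

**Proof.** Let $q_t=e^{g_t(a)}$ and $\bar P_t(k)=P_t(k)/q_t^k$, so that $\bar P_t(k)=1$ for $k\in\{0,a,a+1,a+2\}$. Put $\bar m=M_{t+1}/(M_tq_t)$ and $\zeta=q_{t+1}/q_t$. By (1),
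$$\bar P_t(k+1)=\mathbb E_t[\bar m\,\zeta^k\,\bar P_{t+1}(k)].\tag{4}$$
The function $\phi_t(k)=\mathbb E_t[\bar m\zeta^k]$ is convex, is finite at $0$, and equals $1$ at $a$ and at $a+1$. Hence $\phi_t\ge1$ on $[0,a]$.

By induction on $k$, simultaneously for all $t$, equation (4) gives $\bar P_t(k+1)\ge\phi_t(k)\ge1$ for $k\in[0,a-1]$. Taking $k=a-1$ yields $\phi_t(a-1)=1$. Therefore
$$\mathbb E_t[\bar m\,\zeta^{a-1}(\zeta-1)^2]=\phi_t(a+1)-2\phi_t(a)+\phi_t(a-1)=0.$$
Thus $\zeta=1$ and $\mathbb E_t[\bar m]=1$ at every date. Now (4) gives $\bar P_t(k)=1$ for all $t$ and $k$. ∎

**Proof of Theorem 1.** Part (i) with $\varepsilon=0$ makes the curve flat on $[a,a+2]$ at every date, so part (ii) follows from Lemma 2. We prove part (i) in the two cases.

***The case $b=a+1$.*** Consider proper butterflies at $a$ that are supported on $[0,a-1]\cup\{b\}$. If the lowest atom of such a butterfly is $a-\rho$, we call $\rho$ its reach. By (2), the probability on $\{0,b\}$ with mean $a$ is such a butterfly, with reach $a$.

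Suppose that $w$ has reach $\rho\ge2$. Its translates are proper butterflies at all points of $I=[b,N-1]$. By sweeping, the exit law $e_b$ is a butterfly at $b$. It is supported on $[b-\rho,a]\cup\{N\}$. It charges $b-\rho=a-(\rho-1)$, since the chain can go there in one step.

By (2), the restriction of $e_b$ to $[b-\rho,a-1]$ is valid. Recentring this restriction gives a butterfly at $a$ with reach $\rho-1$.

By induction, $\frac12(\delta_{a-1}+\delta_{a+1})$ is a butterfly. Its translates show that, under the hypothesis of (i) with suitable constants, $k\mapsto f_t(k)+C\varepsilon k^2$ is convex on $[a,N]$. On $[b,N]$ this function lies below its chord between $b$ and $N$. It also lies above the line through its values at $a$ and $b$. Since $|f_t(a)|\le a\varepsilon$, $f_t(b)=0$ and $f_t(N)\le N\varepsilon$, we obtain $|f_t|\le C'\varepsilon$ on $[a,N]$.

***The case $a=1$.*** It is enough to show that $-\delta_k$ and $\delta_k$ are valid for all $k\in[0,N]$.

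*Step 1: a transport map.* Let $y\in[1,b-1]$, and let $w$ be a butterfly at $y$ supported on $\{0\}\cup[b,N-1]$. Then $w(0)>0$, because $y<b$. The translate of $w$ is a butterfly at $y+1$ supported on $\{1\}\cup[b+1,N]$.

The part of this translate on $\{1,N\}$ has positive mass. Its mean is at most $b$, because the total mean is $y+1\le b$ and all remaining mass lies to the right of $b$. We may therefore exchange this part for a measure on $\{0,b\}$. Call the result $\Phi w$. It is a butterfly at $y+1$ supported on $\{0\}\cup[b,N-1]$, and
$$\Phi w(b)>0,\qquad\Phi w(k+1)=w(k)\quad\text{for }k\in[b,N-2].\tag{5}$$

Let $w_1$ be the butterfly at $1$ supported on $\{0,b\}$, and put $w_{y+1}=\Phi w_y$ for $y\in[1,b-1]$. Each $w_y$ charges $b$ and is supported on $\{0\}\cup[b,\min(b+y-1,N-1)]$. It is proper if $y<b$.

*Step 2: the measures $-\delta_k$ are valid.* If $N=b+1$, every $w_y$ is supported on $\{0,b\}$, and the claim follows from (2).

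Let $N\ge b+2$ and $\rho_0=\min(b-1,N-b-1)$. For $\rho\in[1,\rho_0]$, consider the statement

$\mathcal P(\rho)$: *there is a nonzero valid measure $\omega\ge0$ supported in $[b+1,b+\rho]$.*

The restriction of $w_b$ to $[b+1,N-1]$ is valid by (2). It is nonzero because $w_b(b+1)=w_{b-1}(b)>0$. So $\mathcal P(\rho_0)$ holds.

Assume $\mathcal P(\rho)$. Recentring gives a proper butterfly at $b$ supported on $\{0\}\cup[b+1,b+\rho]$. This butterfly and its translates provide a proper butterfly at each point of $[b,N-\rho]$. Together with $w_1,\dots,w_{b-1}$, they define a chain on $I=[1,N-\rho]$. Its exit laws $e_z$, $z\in I$, are butterflies supported on $\{0\}\cup[N-\rho+1,N]$.

If $\rho=1$, these laws are supported on $\{0,N\}$. By (2), $-\delta_z$ is then valid for every $z$, as required.

If $\rho\ge2$, we deduce $\mathcal P(\rho-1)$. Put $y=b-\rho+1\in[2,b-1]$. In $w_y$, replace each atom at a point $z\in[b+1,N-\rho]$ by the same multiple of $e_z$. The result is a butterfly at $y$ that charges $b$ and is supported on $\{0,b\}\cup[N-\rho+1,N]$.

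Its part on $\{0,b,N\}$ has positive mean. This mean is less than $b$, since the total mean is $y<b$ and the rest lies to the right of $b$. Exchange this part for a measure on $\{0,b\}$. We obtain a butterfly $w$ at $y$ with
$$w(b)>0,\qquad\operatorname{supp}w\subset\{0,b\}\cup[N-\rho+1,N-1].$$

Now $\Phi^{\rho-1}w$ is a butterfly at $b$. By (5),
$$\Phi^{\rho-1}w(k)=w(k-\rho+1)\qquad\text{for }k\in[b+\rho-1,N-1].$$
This is positive at $k=b+\rho-1$ and zero for larger $k$. By (2), the restriction of $\Phi^{\rho-1}w$ to $[b+1,b+\rho-1]$ is valid, which proves $\mathcal P(\rho-1)$. Induction down to $\rho=1$ completes the step.

*Step 3: the measures $\delta_k$ are valid.* Suppose that $\delta_k$ is valid for some $k\in[0,b-2]$, as it is for $k=0$. Since $-\delta_{b-1}$ is valid, the probability on $\{k,b\}$ with mean $b-1$ is a butterfly. By translation and (2),
$$\theta\delta_{k+1}+(1-\theta)\delta_{b+1}\ \text{ is valid},\qquad\theta=\frac1{b-k}\in(0,1).$$
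By Step 2 we may cancel either term, so $\delta_{k+1}$ and $\delta_{b+1}$ are valid. By induction, $\delta_k$ is valid for all $k\le b+1$.

The probability on $\{0,b+1\}$ with mean $b$ is now a butterfly. Its translates show that
$$\frac1{b+1}\delta_{y-b}+\frac b{b+1}\delta_{y+1}-\delta_y$$
is valid for $y\in[b,N-1]$. By Step 2 we may cancel the first term. Thus validity of $\delta_y$ implies validity of $\delta_{y+1}$, and a last induction finishes the proof. ∎

## Appendix B. Proofs for Section 4

Define the polynomials
$$U_k(z)=\frac1k\sum_{j=1}^{k-1}(k-j)z^{j-1},\qquad V_k(z)=\frac1k\sum_{j=1}^{k-1}(k-j)^2z^{j-1}.$$
Comparing coefficients gives
$$(z-1)^2U_k=\frac{z^k-1}{k}-(z-1),\qquad(z-1)V_k=(z+1)U_k-(k-1).\tag{6}$$
Put
$$\alpha=U_b-U_a,\qquad\beta=U_N-U_b,\qquad\kappa=\tfrac12\big[\alpha\,(V_N-V_b)-\beta\,(V_b-V_a)\big].$$

**Lemma 3.** *Let $\gcd(a,b,N)=1$. Then $\alpha$ and $\beta$ have no common complex root. Moreover, $\alpha$ and $\kappa$ have nonnegative coefficients and positive constant terms.*

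**Proof.** Let $z$ be a common root, so that $U_a(z)=U_b(z)=U_N(z)$. Since $U_k(1)=(k-1)/2$ and $U_k(0)=1-1/k$, we have $z\ne0,1$. By (6) there is $\zeta\in\mathbb C$ with $z^k=1+\zeta k$ for $k=0,a,b,N$.

The real function $x\mapsto|z|^{2x}-|1+\zeta x|^2$ thus has four zeros. By Rolle's theorem its third derivative $(\log|z|^2)^3|z|^{2x}$ has a zero, so $|z|=1$. The quadratic $|1+\zeta x|^2-1$ then has four zeros, so $\zeta=0$. Hence $z^a=z^b=z^N=1$. This forces $z=1$, a contradiction.

The coefficient of $z^{j-1}$ in $U_k$ is $(1-j/k)^+$, which proves the claim on $\alpha$. By (6),
$$2(1-z)\kappa=(N-b)\alpha-(b-a)\beta=\sum_{j=1}^{N-1}e(j)z^{j-1},$$
where
$$e(x)=(N-a)(1-x/b)^+-(N-b)(1-x/a)^+-(b-a)(1-x/N)^+.$$
The function $e$ is linear between consecutive points of $\{0,a,b,N\}$. It vanishes at $0$ and $N$, is positive at $a$, and is negative at $b$. So the sequence $e(1),\dots,e(N-1)$ starts positive and changes sign once. Its sum is zero, as we see by setting $z=1$. Its partial sums are therefore nonnegative, and the first is positive. These partial sums are the coefficients of $2\kappa$. ∎

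**Proof of Theorem 2.** Assume $\eta\le N^{-2}$. Put
$$d_t=c_t-c_{t-1},\qquad\mu_t=\mathbb E^*_t[d_{t+1}],\qquad v_t=\mathbb E^*_t[d_{t+1}^2].$$
Let $S$ be the positive operator $(S\phi)_t=\mathbb E^*_t[\phi_{t+1}]$ on bounded adapted sequences, and write $\Sigma=1+S+\dots+S^K$. The constants $C$ and $K$ may increase from line to line. They depend only on the nodes, and not on $\eta$.

*Step 1: expansion of the curve.* For $k\in[1,N]$,
$$g_t(k)-c_t=\frac1k\log\mathbb E^*_t[e^{\xi}],\qquad\xi=\sum_{j=1}^{k-1}(k-j)d_{t+j},\qquad|\xi|\le\frac{N^2\eta}2\le\frac12.$$
In particular, $X$ and $Y$ are bounded. For $0\le\theta\le1$, the third derivative of $\theta\mapsto\log\mathbb E_t^*[e^{\theta\xi}]$ is a third central moment of $\xi$ under a measure with density at most $e$. It is therefore bounded in absolute value by $C\eta\,\mathbb E_t^*[\xi^2]$. Taylor's formula gives
$$\Big|\log\mathbb E^*_t[e^\xi]-\mathbb E^*_t[\xi]-\tfrac12\mathbb E^*_t[\xi^2]+\tfrac12\mathbb E^*_t[\xi]^2\Big|\le C\eta\,\mathbb E^*_t[\xi^2].$$
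We have $\mathbb E^*_t[\xi]=k\,(U_k(S)\mu)_t$ and $\mathbb E_t^*[\xi^2]\le C(\Sigma v)_t$. This yields
$$|g(k)-c-U_k(S)\mu|\le C\,\Sigma v.\tag{7}$$

The diagonal terms of $\mathbb E_t^*[\xi^2]$ add up to $k\,(V_k(S)v)_t$. For $1\le i<j$, the cross terms satisfy
$$\big|\mathbb E^*_t[d_{t+i}d_{t+j}]\big|=\big|\mathbb E^*_t[d_{t+i}\mu_{t+j-1}]\big|\le\eta\,(S^{j-1}|\mu|)_t.$$
Also $\mathbb E_t^*[\xi]^2\le C\eta(\Sigma|\mu|)_t$. Hence
$$\big|g(k)-c-U_k(S)\mu-\tfrac12V_k(S)v\big|\le C\eta\,\Sigma(v+|\mu|).\tag{8}$$

*Step 2: control of the drift.* Put $\psi=v+Y^+$, so that $v+|X|+|Y|=\psi+\Delta$. By (7),
$$|\alpha(S)\mu|+|\beta(S)\mu|\le C\,\Sigma(\psi+\Delta).$$
By Lemma 3 there are real polynomials $p$ and $q$ with $p\alpha+q\beta=1$. Applying $p(S)$ and $q(S)$ gives $|\mu|\le C\,\Sigma(\psi+\Delta)$.

*Step 3: elimination of the drift.* Up to errors bounded as in (8),
$$-X=\alpha(S)\mu+\tfrac12(V_b-V_a)(S)v,\qquad-Y=\beta(S)\mu+\tfrac12(V_N-V_b)(S)v.$$
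The terms in $\mu$ cancel in $\beta(S)X-\alpha(S)Y$. Using Step 2 to bound the errors, we obtain
$$\big|\beta(S)X-\alpha(S)Y-\kappa(S)v\big|\le C\eta\,\Sigma(\psi+\Delta).\tag{9}$$
Write $Y=Y^+-Y^-$. By the sign statements of Lemma 3,
$$\kappa(0)\,v+\alpha(0)\,Y^+\le\kappa(S)v+\alpha(S)Y^+\le\beta(S)X+\alpha(S)Y^-+C\eta\,\Sigma(\psi+\Delta).$$
Since $\kappa(0)$ and $\alpha(0)$ are positive and $\Delta=|X|+Y^-$, it follows that
$$\psi\le C\,\Sigma\Delta+C\eta\,\Sigma\psi.\tag{10}$$

*Step 4: summation.* Let $1/2\le\lambda<1$ and $R_\lambda=\sum_{j\ge0}\lambda^jS^j$. For $\phi\ge0$ we have $R_\lambda\Sigma\phi\le2^{K+1}R_\lambda\phi$. Moreover $R_\lambda\psi$ is finite, because $\psi$ is bounded.

Choose $\eta$ so that $2^{K+1}C\eta\le1/2$, with the constants of (10). Applying $R_\lambda$ to (10) gives $R_\lambda\psi\le C R_\lambda\Delta$. By (7) and Step 2,
$$v+\max_{k\in[1,N]}|g(k)-c|\le C\,\Sigma(\psi+\Delta).$$
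Applying $R_\lambda$ once more proves the inequality of the theorem, with a constant independent of $\lambda$. Monotone convergence gives the case $\lambda=1$. Finally, if $\Delta\equiv0$, then $c$ is constant in time, and so $g_t(k)=c_0$ for every $k$. ∎

## Appendix C. Proofs for Section 5

For $i\in[1,m-1]$ and $u\in[0,N-x_{i+1}]$, define
$$A_{i,u}f=\theta_if(u+x_{i-1})+(1-\theta_i)f(u+x_{i+1})-f(u+x_i),\qquad\theta_i=\frac{x_{i+1}-x_i}{x_{i+1}-x_{i-1}}.$$
These functionals annihilate affine functions. Put $\gamma=\log(4N)$. Let $\mathcal K$ be the set of functions $f:[0,N]\to\mathbb R$ that are affine on $\{x_0,\dots,x_m\}$ and satisfy
$$A_{i,u}f\ge\gamma u\qquad\text{for all admissible }(i,u)\text{ with }u\ge1.$$
The elements of $\mathcal K$ will serve as log-price curves. The next lemma provides, for each maturity, a successor curve that matches a given target at that maturity and lies well below it elsewhere.

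**Lemma 4.** *Under the hypotheses of Theorem 3, let $F:[0,N-1]\to\mathbb R$ satisfy $A_{i,u}F\ge\gamma(u+1)$ whenever $u\ge0$ and $u+x_{i+1}\le N-1$. Then for each $k\in[0,N-1]$ there is $f_k\in\mathcal K$ with*
$$f_k(k)=F(k),\qquad f_k(j)\le F(j)-\gamma\quad\text{for }j\in[0,N-1]\setminus\{k\}.$$

**Proof.** First let $k\ge1$. We lower $F$ three times without changing its value at $k$.

*Step 1: the gap.* Let $F_1=F-\gamma+\gamma\mathbf 1_{\{k\}}$. Then $A_{i,u}F_1\ge\gamma u$ whenever $u+x_{i+1}\le N-1$. The cases with $u=0$ say that $F_1$ is convex on $\{x_0,\dots,x_{m-1}\}$.

*Step 2: the nodes.* Choose an affine function $\ell$ with $\ell\le F_1$ on $\{x_0,\dots,x_{m-1}\}$, with equality at each of these points that is linked to $k$. For $m=3$, take the line through the values at $x_1$ and $x_2$; recall that $0$ is not linked to $k$. For $m\ge4$, at most one of the points is linked to $k$, and a supporting line will do.

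For each $j\le m-1$, subtract from $F_1$ the constant $F_1(x_j)-\ell(x_j)\ge0$ on the class of $x_j$. These prescriptions are consistent. Indeed, the classes are distinct when $m\ge4$, and only the constant for $j=0$ can be nonzero when $m=3$. Call the result $F_2$, and extend it by $F_2(N)=\ell(N)$.

Then $F_2=\ell$ on $\{x_0,\dots,x_m\}$, $F_2\le F_1$ on $[0,N-1]$, and $F_2(k)=F(k)$. Each shifted triple lies in one class, so $A_{i,u}F_2\ge\gamma u$ for all shifted triples that do not contain $N$.

*Step 3: the triples that contain $N$.* Let $\mathcal C$ be the class of $N$ with $N$ removed. It contains none of $x_0,\dots,x_m$. For $j\in[0,N]$ define
$$\chi(j)=\begin{cases}\mathbf 1_{\mathcal C}(j)&\text{if }k\notin\mathcal C,\\[2pt](N-1-j)\big(1-\mathbf 1_{\mathcal C}(j)\big)&\text{if }k\in\mathcal C.\end{cases}$$
In both cases $\chi\ge0$ on $[0,N-1]$, $\chi(k)=0$, and $\chi$ is affine on $\{x_0,\dots,x_m\}$.

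A shifted triple that does not contain $N$ lies inside $\mathcal C$ or is disjoint from it, so $A_{i,u}\chi=0$. A shifted triple that contains $N$ has its other two points in $\mathcal C$, so $A_{i,u}\chi=-(1-\theta_i)<0$ in both cases. Hence $f_k=F_2-R\chi$ has all the required properties for large $R$.

Finally, for $k=0$, take $f_0(j)=f_1(j)-f_1(0)+F(0)-Rj$ with $R$ large. ∎

**Proof of Theorem 3.** Lemma 4, applied to a large multiple of $j\mapsto j^2$, shows that $\mathcal K$ is not empty. Since $\mathcal K$ is invariant under the addition of constants, $\mathcal K_0=\{f\in\mathcal K:f(0)=0\}$ is not empty either.

Let $f\in\mathcal K_0$ and $F(j)=f(j+1)$. Then $A_{i,u}F=A_{i,u+1}f\ge\gamma(u+1)$, so Lemma 4 provides $f_0,\dots,f_{N-1}$. The $N\times N$ matrix $B_{jk}=e^{f_k(j)-F(j)}$ has unit diagonal and off-diagonal entries at most $1/(4N)$. Thus $\|B-\mathrm{Id}\|_\infty\le1/4$. By the Neumann series, the equation $B\pi=\mathbf 1$ has a solution with $\|\pi-\mathbf 1\|_\infty\le1/3$. In particular, all $\pi_k$ are positive.

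Put $\tilde f_k=f_k-f_k(0)\in\mathcal K_0$ and $p_k=\pi_ke^{f_k(0)-f(1)}>0$. The equation $B\pi=\mathbf 1$ becomes
$$e^{f(j+1)}=e^{f(1)}\sum_{k=0}^{N-1}p_k\,e^{\tilde f_k(j)},\qquad j\in[0,N-1].\tag{11}$$
The case $j=0$ shows that $\sum_kp_k=1$.

Define a process $(L_t)$ with values in $\mathcal K_0$ as follows. Start from any element, and move from the state $f$ to the state $\tilde f_k$ with probability $p_k$. Let $M_0=1$ and $M_{t+1}=M_te^{L_t(1)}$. Each $M_t$ takes finitely many values, so this is a model.

By (1), (11) and induction on $j$, we have $P_t(j)=e^{L_t(j)}$ for all $t$ and all $j\in[0,N]$. Since $L_t$ vanishes at $0$ and is affine on $\{x_0,\dots,x_m\}$, the values $g_t(x_1),\dots,g_t(x_m)$ coincide. Since $A_{1,1}L_t\ge\gamma>0$, the curve $g_t$ is not constant on $[1,N]$. ∎
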